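# Aggregate Pseudorandom Functions Beyond Groups: Dimension Thresholds for Maxima and Medians

Claude

*Autonomous unpublished manuscript*

**Abstract**

The key of an aggregate pseudorandom function lets its holder combine the values of the function over exponentially large sets in polynomial time. Cohen, Goldwasser and Vaikuntanathan constructed such functions for group operations and asked about other operations, such as the maximum. We determine exactly in which dimensions the maximum and the median over boxes can be supported by black-box use of cryptography. From any one-way function, we obtain maxima over rectangles and medians over intervals.

We then show that neither result extends by one dimension. For superpolynomial domains and ranges, there is no black-box construction of maxima over three-dimensional boxes, of maxima over hypercubes, or of medians over rectangles. This holds even given generic multilinear groups and ideal obfuscation. The proof is a polynomial lower bound for adaptive local samplers: a sparse random set cannot be generated so that it is searchable along three directions.

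## 1 Introduction

A pseudorandom function (PRF) [GGM86] is a short description of a table that looks random to every efficient observer. Its key gives access to one entry at a time. Goldreich, Goldwasser and Nussboim [GGN10] showed that a short description can also give access to global information about the table, such as the number of ones in any interval.

Cohen, Goldwasser and Vaikuntanathan [CGV15] made this ability into a primitive. An *aggregate PRF* comes with a set system $\mathcal S$ and an aggregation function $\Gamma$. The key holder can efficiently apply $\Gamma$ to the values on any $S\in\mathcal S$, and the results look like those of a random function. Their constructions cover intervals, hypercubes, decision trees and read-once formulas. The assumptions were later weakened in [CH15, ABP15].

In all of these constructions $\Gamma$ is a group operation, and efficiency comes from cancellation or distributivity. Other aggregation functions are left open in [CGV15], with maximum and majority named as examples. We study the maximum, and the median, which is the analogue of majority for an ordered range. Such an aggregate points to a single exceptional entry, which every relevant query must find independently. This leads to two questions:

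- *Can a PRF have a key that locates its extreme and middle values in every box?*
- *Do the stronger tools that give sums over hypercubes help with this task?*

The answer to the first depends on the dimension. The answer to the second is no, as long as the tools are used as black boxes.

| Aggregate over boxes in $[N]^d$ | From one-way functions | No black-box construction |
|---|---|---|
| Group sum | every constant $d$ | |
| Maximum | $d\le2$ | $d\ge3$, and hypercubes |
| Median | $d=1$ | $d\ge2$ |

The first row follows by applying the differencing construction of [GGN10, CGV15] in each coordinate. This paper proves the other two.

### 1.1 Our Results: Constructions

The domain and range may be exponentially large. Both constructions are correct for every key.

**Intervals.** We begin by combining the interval sums of [GGN10] with a wavelet tree [GGV03, GPT09].

**Theorem 1.1** (Medians from one-way functions). *If one-way functions exist, there is an aggregate PRF for the median over intervals. The same key supports every order statistic.*

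**Rectangles.** A function whose graph can be counted in rectangles gives a searchable random point set in the plane. We superimpose such sets at geometrically increasing densities and give larger values to the sparser ones.

**Theorem 1.2** (Maxima from one-way functions). *If one-way functions exist, there is an aggregate PRF for the maximum over axis-parallel rectangles.*

### 1.2 Our Results: Limits of Aggregation

Our main result uses the *crypto oracles* of Lin, Mook and Wichs [LMW25]. These are efficient stateless algorithms with access to a secret random function. They realize one-way functions, generic groups, generic multilinear groups and virtual black-box obfuscation. In particular, the Diffie–Hellman construction of [CGV15] for products over hypercubes works relative to one.

**Theorem 1.3** (Impossibility for maxima and medians). *Let the side length of the domain and the size of the range be superpolynomial. Relative to any crypto oracle, every candidate aggregate PRF for*

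1. *the maximum over boxes in dimension $d\ge3$,*
2. *the maximum over hypercubes of $\{0,1\}^n$, with $n=\omega(\log\lambda)$, or*
3. *the median over boxes in dimension $d\ge2$*

*is distinguished from random, with constant advantage, by a computationally unbounded algorithm that makes polynomially many aggregate queries and no calls to the crypto oracle.*

By the usual argument [IR89, LMW25, GGW25], this excludes fully black-box constructions from any primitive that a crypto oracle realizes. Item 2 also covers decision trees and read-once formulas, which can express hypercubes. The obstruction is not the one in [CGV15], since satisfiability and counting are trivial for boxes.

**Three directions.** A random permutation is a set of cells in a square, one in each row and column. Switching networks sample it so that any row or column can find its cell by reading polylogarithmically many random bits [Czu15]. We show that a third direction changes this.

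**Theorem 1.4** (Informal). *Consider a random subset of $[m]^3$ of density $1/m$. If a sampler lets every axis-parallel line find its first point by adaptively reading $L$ shared random bits, then $L=\Omega(m^{1/12})$.*

Here is the idea, ignoring powers of $L$. After a few popular bits are fixed, independent runs for two crossing lines read a common bit with probability about $1/m$. This is just enough for two lines to agree on their crossing point as often as they should. For three lines we truncate the runs so that they read disjoint bits. In the main case the truncated runs still touch pairwise, and three independent runs do that with probability only about $m^{-3/2}$.

**Earlier work.** Bogdanov and Wee [BW04] implement parities over hypercubes, but keep state between queries. Meng, Wang, Xu and Ogihara [MWXO23] state fast generators for Gaussian and Poisson box sums in every fixed dimension. Their planar Poisson case is the closest precursor of Section 3. In three dimensions, we show that Poisson variables of small mean have no fast stateless generator (Section 2.2).

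Polynomial lower bounds for adaptive samplers are known for good codes [LV12, BIL12]. Those arguments also apply to $AC^0$, whereas the distribution in Theorem 1.4 can be sampled in $AC^0$. The methods of [Vio23, AGM+26], which are specific to cell probes, give at most logarithmic bounds. Garg, Gunn and Wang [GGW25] separate pseudorandom codes from crypto oracles by exploiting channel noise. We share their model but use a different argument.

**Open Questions.** Theorem 1.3 leaves room for constructions that use the concrete structure of an assumption such as LWE or LPN. It needs a large range, and says nothing about majority of bits. We have not tried to optimize the exponent $1/12$.

**Organization.** Section 2 contains the definitions and the lower bounds. Section 3 contains the constructions and needs only Definition 2.1.

## 2 Aggregate PRF for Maxima and Medians

Let $\lambda$ be the security parameter and write $[N]=\{0,\dots,N-1\}$. We consider functions $f:[N]^d\to[W]$, where $N=2^n$, $W=2^w$, and $n,w$ are polynomially bounded and efficiently computable. A *box* is a product of $d$ nonempty intervals. A *hypercube* is a subset of $\{0,1\}^n$ obtained by fixing some coordinates. The median $\operatorname{med}$ of $h$ values is the $\lceil h/2\rceil$-th smallest.

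For $\Gamma\in\{\max,\operatorname{med}\}$, evaluating the function is the same as aggregating over a singleton. The definition of [CGV15] therefore takes the following form.

**Definition 2.1** (Aggregate PRF). *An $(\mathcal S,\Gamma)$-aggregate PRF consists of a randomized algorithm $\mathsf{Gen}$ and a deterministic algorithm $\mathsf{Agg}$, both polynomial time, with these properties.*

- ***Correctness:*** *For every key $K$ there is a function $f_K$ with $\mathsf{Agg}(K,S)=\Gamma_{x\in S}f_K(x)$ for all $S\in\mathcal S$.*
- ***Pseudorandomness:*** *For $K\leftarrow\mathsf{Gen}(1^\lambda)$, the oracle $\mathsf{Agg}(K,\cdot)$ is computationally indistinguishable from $S\mapsto\Gamma_{x\in S}f(x)$ for a uniformly random $f$.*

**Definition 2.2** (Crypto oracle [LMW25]). *A crypto oracle is a stateless deterministic polynomial-time algorithm with access to a secret random function $\{0,1\}^*\to\{0,1\}$.*

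A *candidate* is any pair of polynomial-time algorithms $(\mathsf{Gen},\mathsf{Agg})$, with $\mathsf{Agg}$ deterministic, that may call a crypto oracle. The lower bounds do not assume correctness. Advantages are taken over both the key and the secret function.

### 2.1 A General Lower Bound for Three Partitions

A *triple system* is a finite set $X$ with three partitions $\mathcal L_1,\mathcal L_2,\mathcal L_3$, each into $T$ sets of size $m$. We call these sets *lines*, and write $\ell_i(P)$ for the line of $\mathcal L_i$ through $P$. Let $s_{ij}$ be the largest size of an intersection of a line of $\mathcal L_i$ with a line of $\mathcal L_j$. Put $s=s_{12}s_{13}s_{23}$.

An *answer* $a$ assigns to each line either one of its points or $\bot$. A point is *unanimous* if it is assigned to all three of its lines. Let $U=U(a)$ be the set of unanimous points, so $|U|\le T$. A distribution $\nu$ on answers is *spread* if

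$$\nu(S\subseteq U)\le e^{2T}m^{-|S|}\qquad\text{for every }S\subseteq X.$$

A *sampler of depth $L$* has one decision tree of depth at most $L$ for each line. The trees read bits of a common uniform string $r\in\{0,1\}^M$, where $M$ is arbitrary. Together they output an answer $A(r)$.

**Theorem 2.3.** *For every $\theta\in(0,1]$ there is a constant $C$ with the following property. If $\nu$ is spread, $A$ has depth $L\ge1$, and $m\ge CsL^{12}$, then*

$$\sum_{a:\,|U(a)|\ge\theta T}\min\{\nu(a),\Pr[A(r)=a]\}\le e^{-T/L}. \tag{1}$$

*In particular, the statistical distance between $A(r)$ and $\nu$ is at least $\nu(|U|\ge\theta T)-e^{-T/L}$.*

We first prove the truncation lemma. It is a relative of Tan's theorem that roommates instances have stable partitions into pairs and cycles [Tan91].

A *path* is a finite sequence of distinct elements. A prefix is *full* if it is the whole path, and otherwise it has a *next element*. The *closure* $\bar q$ of a prefix $q$ is the set of its elements together with its next element, if there is one.

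**Lemma 2.4** (Three paths). *Any three paths have pairwise disjoint prefixes for which one of the following holds:*

*(a) the three closures intersect pairwise;*

*(b) one prefix is full and the closures of the other two intersect;*

*(c) two prefixes are full.*

*Proof.* Suppose not. Call three pairwise disjoint prefixes a *star with center $q_i$* if the other two have next elements and these lie in $\bar q_i$.

A star exists. Let $q_1$ be full, let $q_2$ be the longest prefix disjoint from $q_1$, and let $q_3$ be the longest prefix disjoint from both. Since (c) fails, $q_2$ and $q_3$ have next elements. That of $q_2$ is in $q_1$. That of $q_3$ is in $q_1\cup q_2$, and hence in $q_1$ because (b) fails.

Choose a star with the shortest possible center. Rename the paths so that the center is $q_1$, and let $c_2,c_3$ be the next elements of $q_2,q_3$. If both were in $q_1$, deleting the last element of $q_1$ would leave a star with a shorter center. So we may assume that $c_2$ is the next element of $q_1$. Since (a) fails, $c_2\notin\bar q_3$. In particular $c_3\ne c_2$, so $c_3\in q_1$.

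Extend $q_2$ to the longest prefix $q_2'$ disjoint from $q_1\cup q_3$. It contains $c_2$, so both $\bar q_2'$ and $\bar q_3$ meet $\bar q_1$. If $q_2'$ is full, then (b) holds. If its next element is in $q_3$, then (a) holds. Its next element is therefore in $q_1$, as is $c_3$. We can now shorten the center, a contradiction. □

*Proof of Theorem 2.3.* Assume without loss of generality that no tree reads a bit twice on one path. For a string $r$ with $A(r)=a$, set

$$\psi(r)=\mathbf 1[\,|U(a)|\ge\theta T\,]\cdot\min\Big\{1,\frac{\nu(a)}{\Pr[A=a]}\Big\}.$$

The left side of (1) is $\mathbb E\psi$. Suppose that $\mathbb E\psi>e^{-T/L}$. We will find a distribution $\mu$ on the support of $\psi$ with $\mathbb E_\mu|U|<\theta T$, which is impossible.

**Fixing popular bits.** We use one potential function to combine density restoration [GLM+16] with the removal of frequently read bits [BIL12, AGM+26]. For a partial assignment $\rho$ to $|\rho|$ bits, let $D_\rho(r)$ be the total number of times that the $3T$ trees read those bits on input $r$. Thus $0\le D_\rho\le3TL$. Choose $\rho$ to maximize

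$$\Phi(\rho)=e^{-|\rho|/L}\;\mathbb E\big[\psi(r)\,e^{D_\rho(r)/L^2}\ \big|\ r\supseteq\rho\big].$$

Comparing with the empty assignment gives $e^{-T/L}\le\Phi(\rho)\le e^{(3T-|\rho|)/L}$. Hence $|\rho|\le4T$.

Let $\mu$ be the distribution on strings $r\supseteq\rho$ that is proportional to $\psi(r)e^{D_\rho(r)/L^2}$. Then

$$\mu(r)=\frac{\psi(r)e^{D_\rho(r)/L^2}}{2^{M-|\rho|}\,e^{|\rho|/L}\,\Phi(\rho)}\le2^{4T}e^{4T/L}\,2^{-M}\psi(r).$$

Summing over the strings that produce a given answer, we obtain

$$\mu(A=a)\le e^{7T}\nu(a). \tag{2}$$

Call the bits outside $\rho$ *free*. For an assignment $\sigma$ to free bits, the inequality $\Phi(\rho\cup\sigma)\le\Phi(\rho)$ says that

$$\mathbb E_\mu\big[\mathbf 1[r\supseteq\sigma]\,e^{D_\sigma(r)/L^2}\big]\le e^{|\sigma|/L}2^{-|\sigma|}. \tag{3}$$

Write $\mu(\sigma)$ for $\mu(r\supseteq\sigma)$. It follows that

$$\mu(\sigma)\le e^3\,2^{-|\sigma|}\qquad\text{whenever }|\sigma|\le3L. \tag{4}$$

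Let $\pi_\ell(c)$ be the probability under $\mu$ that the tree of $\ell$ reads the free bit $c$. Sum (3) over the two assignments to $c$ and apply Jensen's inequality. This gives

$$\sum_\ell\pi_\ell(c)\le L. \tag{5}$$

**Exceptional points.** For $P\in X$, let $p_i(P)$ be the probability under $\mu$ that the tree of $\ell_i(P)$ outputs $P$. For $i\ne j$, let

$$\beta_{ij}(P)=\sum_{c\text{ free}}\pi_{\ell_i(P)}(c)\,\pi_{\ell_j(P)}(c).$$

This bounds the probability that the two trees read a common free bit when run on *independent* samples from $\mu$. We have $\sum_Pp_i(P)\le T$. By (5),

$$\sum_P\beta_{ij}(P)\le s_{ij}\sum_c\Big(\sum_{\ell\in\mathcal L_i}\pi_\ell(c)\Big)\Big(\sum_{\ell\in\mathcal L_j}\pi_\ell(c)\Big)\le s_{ij}\cdot L\cdot TL.$$

Put $\gamma=e^{-40/\theta}$ and $\tau=6L^2/(\gamma m)$. For large $C$ we have $s\tau\le1$. Let $Z$ be the set of points with some $p_i(P)>\tau$ or some $\beta_{ij}(P)>s_{ij}\tau$. Then $|Z|\le6TL^2/\tau=\gamma mT$. Since $\nu$ is spread,

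$$\mathbb E_\nu(1+1/\gamma)^{|U\cap Z|}=\sum_{S\subseteq Z}\gamma^{-|S|}\nu(S\subseteq U)\le e^{2T}\Big(1+\frac1{\gamma m}\Big)^{|Z|}\le e^{3T}.$$

By (2), the same expectation under $\mu$ is at most $e^{10T}$. Jensen's inequality now gives

$$\mathbb E_\mu|U\cap Z|\le\frac{10T}{\ln(1/\gamma)}=\frac{\theta T}4. \tag{6}$$

**Thin nodes.** Hard-wire $\rho$ into the trees. Identify each node $u$ of a resulting tree with the assignment to free bits that leads to it. Put $\varepsilon=\theta/12$, and call $u$ *thin* if $\mu(u)<\varepsilon2^{-|u|}$.

The topmost thin nodes of a tree are incomparable, so their weights $2^{-|u|}$ sum to at most $1$. Under $\mu$, each tree therefore visits a thin node with probability at most $\varepsilon$. Each tree outputs at most one point. So the expected number of unanimous points for which one of the three trees visits a thin node is at most

$$3\varepsilon T=\theta T/4. \tag{7}$$

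**The remaining points.** Fix $P\notin Z$. Suppose that on input $r$ it is unanimous and its three trees visit no thin node. Apply Lemma 2.4 to the three sequences of free bits that they read. We obtain nodes $u_1,u_2,u_3$ that are reached by $r$, are not thin, assign disjoint sets of bits, and satisfy (a), (b) or (c). A full prefix corresponds to a leaf labeled $P$. The closure of a prefix is determined by its node.

For any such triple of nodes, (4) gives

$$\mu(u_1\cup u_2\cup u_3)\le e^3\,2^{-|u_1|-|u_2|-|u_3|}\le e^3\varepsilon^{-3}\mu(u_1)\mu(u_2)\mu(u_3).$$

As in the inequality of van den Berg and Kesten [BK85], disjointness has let us pass to independent inputs. Fix the three depths, in one of at most $(L+1)^3$ ways, and sum $\mu(u_1)\mu(u_2)\mu(u_3)$ over the triples with those depths. A run reaches at most one node at each depth. The sum is therefore at most the probability that three independent runs satisfy one of these conditions:

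- every two of them read a common free bit;
- one outputs $P$ and the other two read a common free bit;
- two of them output $P$.

For independent $x,y,z$ and indicator functions $F,G,H$, two applications of Cauchy–Schwarz give the Loomis–Whitney inequality

$$\mathbb E[F(x,y)G(y,z)H(x,z)]\le\sqrt{\mathbb EF\cdot\mathbb EG\cdot\mathbb EH}.$$

So the first condition has probability at most $\sqrt s\,\tau^{3/2}$. The other two together have probability at most $3s\tau^2+3\tau^2\le6\sqrt s\,\tau^{3/2}$. Summing over at most $mT$ points, the expected number of remaining unanimous points is at most

$$mT\cdot e^3\varepsilon^{-3}(L+1)^3\cdot7\sqrt s\,\tau^{3/2}=O_\theta\big(TL^6\sqrt{s/m}\big).$$

For large $C$ this is at most $\theta T/4$. Together with (6) and (7), it gives $\mathbb E_\mu|U|\le3\theta T/4$, the desired contradiction. □

The theorem applies directly to the three-dimensional analogue of a permutation.

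**Corollary 2.5** (Latin squares). *View a uniformly random Latin square of order $m$ as a subset of $[m]^3$, and assign to each axis-parallel line its unique point. There is a constant $c>0$ such that every sampler of depth $1\le L\le cm^{1/12}$ is at statistical distance at least $1-e^{-m^2/L}$ from this distribution.*

*Proof.* Here $s=1$ and $|U|=T=m^2$. There are at least $(m!)^{2m}/m^{m^2}\ge(m/e^2)^T$ Latin squares [LW01, Chapter 17]. At most $m^{T-|S|}$ of them contain a given set $S$. The distribution is therefore spread, and we take $\theta=1$. □

To apply Theorem 2.3 to aggregate PRFs, we define a *test of order $m$*. It is a triple system with $m\le T\le m^2$ and $s\le\sqrt m$, together with one deterministic procedure for each line. Whatever replies it gets, a procedure makes $O(\log^2m)$ aggregate queries and outputs a point of its line or $\bot$. When the replies come from a random function, we require that the resulting distribution $\nu$ be spread and that $\mathbb E_\nu|U|\ge2\theta T$, for a constant $\theta>0$ independent of $m$.

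**Lemma 2.6.** *Suppose that for every polynomially bounded $m=m(\lambda)\ge\lambda$ that is a power of $4$, a test of order $m$ exists for all large $\lambda$. Then every candidate has a distinguisher as in Theorem 1.3.*

*Proof.* Let $r$ consist of the coins of $\mathsf{Gen}$ and the finite part of the secret function that the candidate can reach. Any one reply can be computed from $r$ by running $\mathsf{Gen}$ and then $\mathsf{Agg}$, simulating the crypto oracle. This reads at most $Q$ bits, for some polynomial $Q\ge\lambda$.

Let $m$ be the least power of $4$ that is at least $Q^{25}$. Run against the candidate, the test is a sampler of depth $L=O(Q\log^2m)$. For large $\lambda$ we have $m\ge C\sqrt m\,L^{12}$. Also $\nu(|U|\ge\theta T)\ge\theta$, because $|U|\le T$. By Theorem 2.3, the two answer distributions are at distance at least $\theta-o(1)$.

The distinguisher runs all $3T$ procedures and accepts if the answer is more likely under $\nu$ than under the sampler. □

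### 2.2 Impossibility of Aggregate PRF for Maxima

*Proof of Theorem 1.3, items 1 and 2.* Take a cube $X=[m]^3$ inside the domain, fixing any further coordinates, and partition it into axis-parallel lines in three ways. Then $T=m^2$ and $s=1$. Call a point *high* if its value is at least $W-W/m$. For a random function, points are high independently with probability $1/m$.

The procedure for a line outputs its first high point, or $\bot$ if it has none. It finds this point by repeated halving, with $1+\log_2m$ maximum queries. Every queried set is a box. It is also a hypercube when $X$ is identified with $\{0,1\}^{3\log_2m}$.

Unanimous points are high, so $\nu$ is spread. The point $(x,y,z)$ is unanimous with probability $\frac1m(1-\frac1m)^{x+y+z}$. Hence

$$\mathbb E_\nu|U|=m^2\big(1-(1-1/m)^m\big)^3\ge(1-1/e)^3m^2>T/4.$$

Lemma 2.6 applies with $\theta=1/8$. □

**Remark.** This calculation and Theorem 2.3 prove Theorem 1.4, for statistical error up to any constant below $1/8$. They also apply to box sums of independent Poisson variables of mean $1/m$ on $[m]^3$, with "high" meaning nonzero. A stateless generator for those sums must read $\Omega(m^{1/12}/\log m)$ random bits on some query.

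### 2.3 Impossibility of Aggregate PRF for Medians

For medians, the values of the function will supply the third dimension. We first show how median queries can search for a value in a narrow window near $W/2$.

Consider $3h$ consecutive sites of a row or column, numbered $0,\dots,3h-1$. Fix a *window* $[t,t+W/h)$ with integer endpoints, where $W/2\le t\le W/2+W/\sqrt h$. We search the first $h$ sites and use the others to balance our queries.

Give a site the sign $+1$ if its value is at least $t$, and $-1$ otherwise. Let $\operatorname{sg}(J)$ be the sum of the signs in an interval $J$. Then $\operatorname{med}(J)\ge t$ exactly when $\operatorname{sg}(J)>0$. If $\operatorname{sg}(J)=1$, then $\operatorname{med}(J)$ is the least value in $J$ that is at least $t$.

- $\mathsf{Check}(a)$, for $a\in[h]$: Reject unless $\operatorname{med}[a,2h)<t\le\operatorname{med}[a,3h)$. By binary search, find $b\in(2h,3h]$ with $\operatorname{med}[a,b-1)<t\le\operatorname{med}[a,b)$. Accept if $\operatorname{med}[a,b)$ is in the window.
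- $\mathsf{Find}$: Run a binary search for the largest $a\in[h]$ that $\mathsf{Check}$ accepts. Query the value of the site at which the search ends. Output that site if its value is in the window, and $\bot$ otherwise.

$\mathsf{Find}$ makes $O(\log^2h)$ queries.

**Lemma 2.7.** *There is a constant $c_0>0$ such that the following holds for all large $h$. Fix the values of at most $3\sqrt h$ sites. Suppose that exactly one of these values is in the window, at a site $P<h$. Let all other values be independent and uniform. With probability at least $c_0$, no other value is in the window and $\mathsf{Find}$ outputs $P$.*

*Proof.* With probability at least $(1-1/h)^{3h}\ge1/64$, no other value is in the window. Condition on this. The unfixed signs remain independent. Each is $-1$ with probability $(t/W)/(1-1/h)$, so its mean has absolute value at most $4/\sqrt h$.

For an interval $J$, let $Y(J)$ be the sum of its unfixed signs minus their means. If $|J|\le h$, then $|\operatorname{sg}(J)-Y(J)|\le7\sqrt h$. Consider the independent events

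$$\max_{a<h}|Y[a,h)|\le2\sqrt h,\qquad-23\sqrt h\le Y[h,2h)\le-17\sqrt h,\qquad Y[2h,3h)\ge47\sqrt h.$$

The first has probability at least $3/4$ by Kolmogorov's inequality. The sums in the other two have variance $(1-o(1))h$. By the Berry–Esseen theorem, those events have probability bounded below by a positive constant.

When all three occur, $\operatorname{sg}[a,2h)\le-\sqrt h$ and $\operatorname{sg}[a,3h)\ge\sqrt h$ for every $a<h$. So $\mathsf{Check}(a)$ finds $b$ with $\operatorname{sg}[a,b-1)\le0<\operatorname{sg}[a,b)$, which forces $\operatorname{sg}[a,b)=1$. It then accepts exactly when $[a,b)$ contains a value in the window, that is, when $a\le P$. Hence $\mathsf{Find}$ outputs $P$. □

*Proof of Theorem 1.3, item 3.* Let $m=k^2$ and use a square $[3m]^2$ of sites, fixing any further coordinates. Divide $I=[W/2,\,W/2+W/k)$ into consecutive windows $I_0,\dots,I_{k-1}$ of width $W/m$. Let $X=[m]\times[m]\times[k]$, and call $(x,y,z)$ *marked* if $f(x,y)\in I_z$. The lines of the three partitions are

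$$[m]\times\{y\}\times\{z\},\qquad\{x\}\times[m]\times\{z\},\qquad[jk,(j+1)k)\times\{y\}\times[k].$$

We call them rows, columns and segments. Each has $m$ points, and $T=mk$. A row and a segment share at most $k$ points, and the other two kinds of pairs share at most one. Thus $s=\sqrt m$.

A row or column runs $\mathsf{Find}$ with $h=m$ and window $I_z$. A segment runs $\mathsf{Find}$ with $h=k$ and window $I$, on the $3k$ sites of row $y$ that start at $jk$. It reads off $z$ from the value found. Against a random function, every point output is marked. A set $S$ is entirely marked with probability at most $m^{-|S|}$, so $\nu$ is spread.

Fix $P=(x,y,z)$ and condition on any value $f(x,y)\in I_z$. We apply Lemma 2.7 three times.

1. With probability at least $c_0$, the segment outputs $P$ and no other one of its $3k$ sites has a value in $I$. Fix such values for these sites.
2. These are $3\sqrt m$ of the sites used by the row, and only $(x,y)$ has a value in $I_z$. So the row outputs $P$ with conditional probability at least $c_0$.
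3. The column shares only the site $(x,y)$ with the other two procedures. So it outputs $P$ with conditional probability at least $c_0$.

Thus $P$ is unanimous with probability at least $c_0^3/m$, and $\mathbb E_\nu|U|\ge c_0^3T$. Lemma 2.6 completes the proof. □

## 3 Constructions of Aggregate PRF

In Section 3.1 we construct a PRF whose graph can be counted in any rectangle, which gives Theorem 1.1. In Section 3.2 we use it to prove Theorem 1.2. We need ordinary PRFs, which follow from one-way functions [GGM86, HILL99], and the following result.

**Theorem 3.1** (Interval sums, [GGN10, Section 3]). *There is a deterministic polynomial-time oracle machine that, for every oracle, defines a function $B:[2^a]\to\{0,1\}$ and returns the exact integer sum of $B$ over any requested interval. When the oracle is random, no distinguisher making $\operatorname{poly}(a)$ requests can tell these sums from those of a uniformly random $B$ with advantage non-negligible in $a$.*

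We may always take $a\ge\lambda$, by enlarging the domain and using an initial interval of it.

### 3.1 Generic Construction for Intervals

**Lemma 3.2.** *Assume that one-way functions exist, and let $a,b$ be polynomially bounded. There is a keyed family $g_K:[2^a]\to[2^b]$ such that, for every key and all intervals $I,J$, the number*

$$\mathsf{Count}(I,J)=|\{i\in I:g_K(i)\in J\}|$$

*is computable from $K$ in polynomial time. The oracle $\mathsf{Count}$ is computationally indistinguishable from that of a uniformly random function.*

*Proof.* We generate the wavelet tree of $g$. For each binary string $\sigma$ of length less than $b$, take a copy $B_\sigma$ of the object in Theorem 3.1. Supply the oracles of all copies from one PRF with key $K$, using disjoint sets of inputs. For $0\le i\le2^a$ and a bit $v$, define

$$c_{\text{empty}}(i)=i,\qquad c_{\sigma v}(i)=|\{j<c_\sigma(i):B_\sigma(j)=v\}|.$$

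Define $g(i)$ from its most significant bit down. If the bits so far are $\sigma$, the next bit is $B_\sigma(c_\sigma(i))$.

**Correctness.** We claim that $c_\sigma(i)$ is the number of $i'<i$ for which $g(i')$ begins with $\sigma$. If this holds for $\sigma$, then those indices read positions $0,\dots,c_\sigma(i)-1$ of $B_\sigma$, one each. Exactly $c_{\sigma v}(i)$ of them continue with $v$, so the claim follows by induction.

Each $c_\sigma(i)$ costs at most $b$ interval sums. The interval $J$ is a disjoint union of at most $2b$ sets, each specified by a prefix. Taking differences at the two ends of $I$ gives $\mathsf{Count}(I,J)$.

**Security.** Replace the PRF by a random function. A distinguisher touches polynomially many copies $B_\sigma$. By a hybrid over these copies in order of first use, we may replace them all by uniformly random functions. Now condition on the first $k$ bits of all values of $g$. The next bits are distinct entries of functions $B_\sigma$ with $|\sigma|=k$, so they are independent and uniform. Hence $g$ is uniform. □

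*Proof of Theorem 1.1.* Take $f_K=g_K$. The $j$-th smallest value on $I$ is the least $v$ with $\mathsf{Count}(I,[0,v])\ge j$. Binary search finds it with polynomially many calls to $\mathsf{Count}$, so security follows from Lemma 3.2. □

### 3.2 Maxima over Rectangles

Each site will receive random hits over time, and an earlier first hit will mean a larger value. Representing maxima by Poisson arrivals is a standard device; see [MTM14]. We add a local rule for overcrowded rectangles, which makes aggregation exact and efficient for every key.

#### 3.2.1 Construction

Put $\Lambda=\lambda+2n+w$, $\kappa=2^{-\Lambda}$ and $H=2^{\Lambda+\lceil\log_2\Lambda\rceil}$, so that $\Lambda\le\kappa H\le2\Lambda$. A *time* is an integer $1\le t<H$, and its *level* is $j=\lfloor\log_2t\rfloor$. For $y\in[N]$, encode the pair $(y,t)$ as

$$\langle y,t\rangle=(N+y)2^j+(t-2^j).$$

This is a bijection onto $[N,NH)$. The pairs with a given level and with $y$ in a given interval have consecutive codes.

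Let $E=NH$, and take $g:[NE]\to[2^\Lambda E]$ from Lemma 3.2. An index $i\in[xE,(x+1)E)$ with $g(i)=\langle y,t\rangle$ is a *hit* at site $(x,y)$ and time $t$. One call to $\mathsf{Count}$ gives the number of hits of a given level in a rectangle. Binary search lists those hits and their times, with polynomially many calls per hit.

A rectangle is *dyadic* if each side has the form $[u2^k,(u+1)2^k)$. A dyadic rectangle is *crowded at level $j$* if it has no hit of lower level and more than $2\Lambda$ hits of level $j$.

If a site $P$ has no hit, set $\operatorname{time}(P)=H$. Otherwise let $t$ be the time of its earliest hit, let $j$ be the level of $t$, and set

$$\operatorname{time}(P)=\begin{cases}2^j&\text{if }P\text{ lies in a dyadic rectangle crowded at level }j,\\ t&\text{otherwise.}\end{cases}$$

For $1\le t\le H$, deterministically compute a rational $e_t$ within $\kappa e^{-\kappa H}/4$ of $e^{-\kappa t}$. This needs $O(\Lambda)$ bits of precision. Consecutive values of $e^{-\kappa t}$, for $0\le t\le H$, differ by at least $\kappa e^{-\kappa H}$. Hence $1>e_1>\dots>e_H>0$. Define

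$$f(P)=\lfloor W\cdot e_{\operatorname{time}(P)}\rfloor.$$

*Proof of Theorem 1.2.*

**Correctness.** Every rectangle is a union of $O(n^2)$ dyadic rectangles, and $f$ is a nonincreasing function of $\operatorname{time}$. So it suffices to minimize $\operatorname{time}$ over a dyadic rectangle $R$.

If $R$ has no hit, the minimum is $H$. Otherwise find the lowest level $j$ of a hit in $R$. Sites of $R$ with a hit of level $j$ have time in $[2^j,2^{j+1})$. All other sites of $R$ have time at least $2^{j+1}$.

If $R$ has more than $2\Lambda$ hits of level $j$, it is crowded and the minimum is $2^j$. Otherwise, list these hits. For each of their sites, check whether any of the $(n+1)^2$ dyadic rectangles containing it is crowded at level $j$. This determines the times of these sites, and hence the minimum. The algorithm is correct and takes polynomial time for every $g$.

**Security.** The algorithm accesses $g$ only through $\mathsf{Count}$, so we may replace $g$ by a uniformly random function. The replies are still the exact maxima of $f$. It remains to show that the whole table of $f$ is then statistically close to uniform.

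For each $x$, the number of hits is binomial with $E$ trials and success probability $p\le2^{-\Lambda}$. Given this number, the hits fall on independent uniform pairs $(y,t)$. Such a binomial variable is within statistical distance $p$ of a Poisson variable with the same mean [BH84]. At a total cost of $N2^{-\Lambda}$, we may therefore assume that the numbers of hits at all sites and times are independent Poisson variables of mean $\kappa$.

Fix a dyadic rectangle $R$ and a level $j$. The number $V$ of hits of level $j$ in $R$ has mean $\eta=|R|\kappa2^j$. The number of lower-level hits is independent of $V$. Its mean is $|R|\kappa(2^j-1)\ge(\eta-1)/2$, where for $j=0$ we use $|R|\kappa\le1$. Since $\mathbb E(3/2)^V=e^{\eta/2}$, the probability that $R$ is crowded at level $j$ is at most

$$e^{-(\eta-1)/2}\cdot e^{\eta/2}(2/3)^{2\Lambda}\le2\cdot2^{-\Lambda}.$$

There are at most $4N^2\log_2H$ pairs $(R,j)$. So except with negligible probability no rectangle is crowded, and $\operatorname{time}(P)$ is the earliest hit time, or $H$ if there is none.

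These earliest times are independent across sites. Each is distributed as $t=\min\{\lceil\kappa^{-1}\ln(1/\xi)\rceil,H\}$ for a uniform $\xi\in(0,1)$. Under this coupling $|e_t-\xi|\le2\kappa$. Therefore $\lfloor We_t\rfloor$ equals the uniform value $\lfloor W\xi\rfloor$ except with probability at most $4W\kappa$. Over all sites the error is at most $4N^2W\kappa=4\cdot2^{-\lambda}$. □
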